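\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\xv}{{\bf x}}
\newcommand{\sv}{{\bf s}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Iterated Golomb coding: a golden-ratio attractor\\ and a universal run-length code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what happens when a Golomb run-length encoder is applied repeatedly to its own quotient and remainder bits. If it uses the parameter 2 and codes runs of the more frequent bit, every Bernoulli source is driven to the golden-ratio bias, and the rate converges to $1.042\ldots$ times the entropy. At this bias, the parameter 3 produces a stream of fair bits. By combining the two parameters, we encode every binary sequence of length $N$ within $\mathcal{O}(N^{1/3}\log^3N)$ bits of its empirical entropy, with no arithmetic coder or codebook. The redundancy per symbol still vanishes on alphabets of size $o(N)$. For binary inputs, redundancy $\epsilon$ per symbol takes $\mathcal{O}(\log(1/\epsilon))$ passes over the data. For almost every Bernoulli source, this order is optimal among networks of Golomb encoders with bounded parameters.
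\end{abstract}

\noindent\textbf{Keywords:} Universal compression, run-length coding, Golomb codes, golden ratio, redundancy

\section{Introduction}
Run-length (RL) coding is attractive for long sequences because it needs little more than counting. Woldemariam, Liu and Scaglione \cite{wls} use it for an independent and identically distributed (i.i.d.) source with an unknown distribution. They send the symbol frequencies, describe the positions of each symbol by a binary support vector, and encode the runs of these vectors with Golomb codes \cite{golomb}. They bound the rate by the entropy plus a distribution-dependent gap, and remark that they know of no universal RL scheme that attains the entropy.

A single layer of Golomb coding does leave a gap. Even with the best parameter, the redundancy per run oscillates between about $0.025$ and $0.033$ bits as ones become rare \cite{gvv}. Coding the runs in pairs reduces this loss without removing it \cite{bcsv}. The output bits are therefore still compressible, and it is natural to give them back to the same encoder.

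Recursion has been used for related purposes. Kiely and Klimesh \cite{kk} sort bits into bins according to supplied probability estimates, parse each bin with a variable-length code, and pass the resulting bits to other bins. They obtain arbitrarily small redundancy by designing the coder for the target. Peres \cite{peres} iterates von Neumann's procedure to extract fair bits at the entropy rate. Garivier \cite{garivier} recently turned that iteration into a universal code without an arithmetic coder. It takes $\mathcal{O}(N\log N)$ bit operations, and its proved redundancy on every binary string is $\mathcal{O}(N^{0.773})$. Enumerative coding \cite{cover} has redundancy $\mathcal{O}(\log N)$, but computes with long integers.

In this paper, we show that iterated Golomb coding has an attractor and that the attractor can be used for compression. When runs of the more frequent bit are coded, the parameter 2 drives every Bernoulli source to one known bias, although it cannot reach the entropy of a biased source by itself (Theorem~\ref{th:gold}). Adding the parameter 3 gives a universal RL code (Theorem~\ref{th:main}). On binary strings it processes $\mathcal{O}(N\log N)$ bits, as the code of \cite{garivier} does, and the exponent in its redundancy bound is $1/3$ instead of $0.773$. We also prove, for bounded parameters and almost every Bernoulli source, that its tradeoff between passes and redundancy has the optimal order (Theorem~\ref{th:low}). The ideas of recycling derived streams and of binning them by bias come from \cite{peres,kk}.

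\section{Problem Formulation}
The input is $\xv\in\{0,\ldots,L-1\}^N$, where $N,L\ge2$ are known to the decoder. Let $t_\ell$ be the number of occurrences of $\ell$, and let $\hat H(\xv)$ be the entropy of $(t_\ell/N)_\ell$. We seek a prefix code $\mathcal{E}$ whose length is close to $N\hat H(\xv)$ for \emph{every} $\xv$. For an i.i.d.\ source with distribution $f$, concavity gives $\mathbb{E}\hat H(\xv)\le H(f)$, so such a code is universal.

Logarithms are to base 2 unless indicated, $0\log0=0$, and $h$ is the binary entropy function. We write
\[
g=(\sqrt5-1)/2=0.618\ldots,\qquad g+g^2=1,\qquad 1+g=1/g,\qquad 1+g^3=2g.
\]
For a binary word $y$ with $a$ zeros and $b$ ones, put $E(y)=|y|\,h(b/|y|)$, with $E=0$ for the empty word. The word is \emph{normalized} if $a\ge b$. We let $\bar y$ be $y$ if $y$ is normalized, and its complement otherwise. The \emph{bias} of a binary i.i.d.\ source is its probability of a zero.

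We use the support vectors of \cite{wls}, in any fixed order of the symbols. Let $\mathcal{I}_1=\{1,\ldots,N\}$ and $\mathcal{I}_{\ell+1}=\mathcal{I}_\ell\setminus\{n:x_n=\ell\}$. For $1\le\ell<L$, let $\sv_\ell$ be the indicator of $x_n=\ell$ on $\mathcal{I}_\ell$. These words determine $\xv$, and their total length $S$ satisfies $N\le S\le(L-1)N$. With $m_\ell=|\mathcal{I}_\ell|$, we have $E(\sv_\ell)=m_\ell\log m_\ell-m_{\ell+1}\log m_{\ell+1}-t_\ell\log t_\ell$ and $m_L=t_0$. Hence
\begin{equation}\label{eq:chain}
\sum_{\ell=1}^{L-1}E(\sv_\ell)=N\hat H(\xv).
\end{equation}

\section{Proposed Method}
The encoder keeps a pool of binary words, initially the support vectors, and alternately merges and splits them.

\medskip\noindent\textbf{Golomb splitting.} For $M\ge2$, parse a word $y$ from left to right into the phrases $0^M$ and $0^j1$, $0\le j<M$. Fewer than $M$ trailing zeros are left over. The Golomb code with parameter $M$ writes 0 for $0^M$. For $0^j1$ it writes 1, followed by the truncated binary codeword of $j$.

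The \emph{$M$-split} of $y$ sorts these output bits into $M$ words. The quotient word $Q$ collects the first bit written for each phrase. Each of the $M-1$ internal nodes of the truncated binary tree collects the bits written at that node. Our encoder uses only the following two cases.
\[
\begin{array}{c|ccc}
M=2&00&1&01\\\hline
Q&0&1&1\\
R&&0&1
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
M=3&000&1&01&001\\\hline
Q&0&1&1&1\\
F&&0&1&1\\
R&&&0&1
\end{array}
\]
The outputs and the number of leftover zeros determine $y$.

If the input is i.i.d.\ with bias $\theta\in(0,1)$, then the phrases are i.i.d., and so is each output. Let $\theta'$ be the bias of an output and $\omega$ its \emph{rate}, meaning its limiting length per input bit. For $Q$,
\begin{equation}\label{eq:Q}
\theta'=\theta^M,\qquad \omega=\frac{1-\theta}{1-\theta^M}.
\end{equation}
A node of the truncated binary tree separates an interval $J_0$ of remainders from the next interval $J_1$. For its word,
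\begin{equation}\label{eq:R}
\frac{\theta'}{1-\theta'}=\frac{\sum_{j\in J_0}\theta^j}{\sum_{j\in J_1}\theta^j},\qquad
\omega=\frac{(1-\theta)^2}{1-\theta^M}\sum_{j\in J_0\cup J_1}\theta^j\le1-\theta.
\end{equation}
The entropy of a phrase is $h(\theta)$ times its mean length. The chain rule along the code tree therefore gives
\begin{equation}\label{eq:cons}
\sum_{\text{outputs}}\omega\,h(\theta')=h(\theta).
\end{equation}

Two coincidences occur at $\theta=g$. The outputs of the 2-split have biases $g^2=1-g$ and $1/(1+g)=g$, so both have bias $g$ after normalization. The word $F$ of the 3-split has bias $1/(1+g+g^2)=1/2$, so it can be written verbatim at no loss. We will use 2-splits to reach the bias $g$ and 3-splits to release fair bits.

\medskip\noindent\textbf{Merging.} Fix an integer $K\ge1$. The operation \textsc{Merge} discards empty words and normalizes the others. It then concatenates, in pool order, all words that have the same index $\lfloor K\sqrt{b/|y|}\rfloor$, and lists the results by index. This leaves at most $K$ words, all normalized.

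\medskip\noindent\textbf{Type encoding.} We write each $t_\ell+1$ in the Elias gamma code \cite{elias}. By concavity, this takes at most $L(1+2\log(1+N/L))$ bits. For every split we also write a header, which lists the number of leftover zeros and the numbers of zeros and ones in each output. By Lemma~\ref{le:weight} below, fields of $\lceil\log(2S+1)\rceil$ bits suffice. Algorithm~\ref{alg} gives the full encoder, and we call one execution of its outer loop a \emph{stage}.

\begin{algorithm}[ht]
\caption{Iterated Golomb encoding.}\label{alg}
\begin{algorithmic}
\Require $\xv$, integers $d\ge0$ and $K\ge1$.
\State Write the type of $\xv$, and put $\sv_1,\ldots,\sv_{L-1}$ in the pool.
\While{the pool contains a nonempty word}
  \For{$k=1,\ldots,d$}
    \State \textsc{Merge} the pool.
    \State 2-split each word, write the header, and keep $Q$ and $R$ in its place.
  \EndFor
  \State \textsc{Merge} the pool.
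  \State 3-split each word, write the header and $F$, and keep $Q$ and $R$ in its place.
\EndWhile
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Decoding.} The type gives $S$ and the numbers of zeros and ones in each $\sv_\ell$. Every decision of the encoder depends only on such counts. By reading the headers, the decoder therefore learns which words were complemented and concatenated, how long each $F$ is, and where the codeword ends. It then undoes the operations in reverse order, starting from the empty pool. In particular, $\mathcal{E}$ is a prefix code.

\section{Asymptotic Analysis}
We first study repeated 2-splits on i.i.d.\ inputs. We then bound the code length on arbitrary inputs, and finally the number of passes.

\medskip\noindent\textbf{The attractor.} Suppose that we 2-split a source of bias $\theta\in[1/2,1)$, normalize the outputs, and continue without merging. By \eqref{eq:Q} and \eqref{eq:R}, this is described by a finite \emph{splitting tree} whose nodes carry a bias and a rate. The root is $(\theta,1)$, and an internal node $(u,w)$ has the children
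\begin{equation}\label{eq:tree}
\Big(\max\{u^2,1-u^2\},\ \frac{w}{1+u}\Big)\quad\text{and}\quad\Big(\frac1{1+u},\ w(1-u)\Big).
\end{equation}
Writing the leaves $(\theta_v,w_v)$ verbatim costs $W=\sum_vw_v$ bits per input bit as $N\to\infty$.

\begin{theorem}\label{th:gold}
Let $\theta\in[1/2,1)$ and $\kappa=g+1/3<0.952$.

(a) The leaves of the complete splitting tree of depth $d$ satisfy
\[
\sum_vw_v|\theta_v-g|\le\kappa^d|\theta-g|\qquad\text{and}\qquad\Big|W-\frac{h(\theta)}{h(g)}\Big|\le\kappa^d,
\]
where $1/h(g)=1.042\ldots$.

(b) If $\theta\ne1/2$, the infimum of $W$ over all splitting trees is strictly larger than $h(\theta)$.
\end{theorem}
\begin{proof}
We have $|\max\{u^2,1-u^2\}-g|\le|u^2-g^2|$. Indeed, equality holds if $u^2\le1/2$, and otherwise $u^2$ is closer to $g$ than to $g^2=1-g$. Also, $|1/(1+u)-g|=g|u-g|/(1+u)$. Thus the total of $w|u-g|$ over the two children is at most its value at the parent times
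\[
\frac{u+g}{1+u}+\frac{g(1-u)}{1+u}=\frac{2g+g^2u}{1+u}\le\kappa.
\]
The last inequality holds because the fraction decreases in $u$ and equals $\kappa$ at $u=1/2$. So $\Delta=\sum_vw_v|\theta_v-g|$ is at most $|\theta-g|$ in every tree, and at most $\kappa^d|\theta-g|$ in the complete tree.

Concavity gives $|h(u)-h(g)|\le h(g)|u-g|/g^2$ on $[1/2,1]$: use the chord for $u\ge g$, and the tangent at $g$, of slope $\log g$, for $u\le g$. Since $\sum_vw_vh(\theta_v)=h(\theta)$ by \eqref{eq:cons},
\begin{equation}\label{eq:W}
|W-h(\theta)/h(g)|\le\Delta/g^2.
\end{equation}
As $|\theta-g|\le g^2$, this proves (a).

For (b), note that $W-h(\theta)=\sum_vw_v(1-h(\theta_v))$ is a sum of nonnegative terms. Follow the second child in \eqref{eq:tree} repeatedly, obtaining nodes $(u_i,w_i)$ with $u_0=\theta$. All $u_i$ exceed $1/2$, and $u_i\to g$. Fix $k$ such that $\gamma=h(u_k)(1/h(g)-1)-|u_k-g|/g^2>0$. If node $i<k$ is a leaf of the tree, it contributes $w_i(1-h(u_i))>0$. Otherwise the tree contains node $k$, whose subtree contributes at least $w_k\gamma$ by \eqref{eq:W}. These $k+1$ positive numbers do not depend on the tree.
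\end{proof}

\noindent\textbf{Bit analysis.} We now drop all assumptions on the input. Set $\rho=0.99$. The \emph{work} of an encoder is the total length of the words that it splits.

\begin{theorem}\label{th:main}
For every $\xv$, $d\ge0$ and $K\ge1$, Algorithm~\ref{alg} has work at most $6(d+1)S$, and
\[
|\mathcal{E}(\xv)|\le N\hat H(\xv)+L\Big(1+2\log\Big(1+\frac NL\Big)\Big)+S\Big(45\rho^d+\frac{72(d+1)}{K^2}\Big)+\mathcal{O}\big((d+1)K\log^2S\big),
\]
with an absolute implied constant. For $d=\lceil100\ln S\rceil$ and $K=\lceil S^{1/3}\rceil$, the last two terms are $\mathcal{O}(S^{1/3}\log^3S)$. With this choice, $|\mathcal{E}(\xv)|-N\hat H(\xv)$ is at most $\mathcal{O}(N^{1/3}\log^3N)$ if $L=2$, and at most $o(N)$ if $L=o(N)$, uniformly in $\xv$.
\end{theorem}

The proof needs four lemmas. The first controls lengths through the \emph{weight} $c(y)=\min\{a+2b,\,2a+b\}$, which lies between $|y|$ and $3|y|/2$.

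\begin{lemma}\label{le:weight}
\textsc{Merge} preserves the total weight. For normalized $y$, the 2-split satisfies $c(Q)+c(R)\le c(y)$, and the 3-split satisfies $c(Q)+c(R)\le\frac34c(y)$.
\end{lemma}
\begin{proof}
The weight is invariant under complementation and equals $a+2b$ on normalized words, which gives the first claim. Now charge 1 for a zero and 2 for a one in $y$ and $R$, and use the opposite charges in $Q$. In the 2-split, the phrases have charges $2,2,3$, and so do their contributions to $Q$ and $R$. In the 3-split, the phrases have charges $3,2,3,4$, and their contributions to $Q$ and $R$ have charges $2,1,2,3$.
\end{proof}

On an arbitrary word, the frequencies in $Q$ and $R$ need not follow \eqref{eq:tree}. We therefore track a code length instead of a bias. For $\lambda>0$, let $\A_\lambda$ be the set of $(p,q)\in[0,1]^2$ whose \emph{slack} $\sigma=1-p-q$ satisfies
\begin{equation}\label{eq:A}
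\sigma\ge\lambda(p-g)\qquad\text{and}\qquad\sigma\ge\lambda(q-g^2).
\end{equation}
Since $q-g^2=g-p-\sigma$, the second condition is equivalent to
\begin{equation}\label{eq:A2}
\sigma\ge\frac{\lambda}{1+\lambda}(g-p).
\end{equation}
In particular, $\sigma\ge0$. So $\A_\lambda$ is a compact convex set of sub-probability vectors, whose missing mass grows with the distance from $(g,g^2)$. Define
\[
\Lambda_{p,q}(y)=-a\log p-b\log q,\qquad U_\lambda(y)=\min_{(p,q)\in\A_\lambda}\Lambda_{p,q}(\bar y).
\]
Gibbs' inequality says that $E(y)\le\Lambda_{p,q}(y)$ whenever $p+q\le1$.

If $(p,q)\in\A_\lambda$ and $q>p$, then $(q,p)\in\A_\lambda$ by \eqref{eq:A}. It is cheapest to give the larger number to the more frequent bit. Hence the minimum defining $U_\lambda$ is attained with $p\ge q$, and
\begin{equation}\label{eq:sym}
U_\lambda(y)\le\min\{\Lambda_{p,q}(y),\Lambda_{q,p}(y)\}\qquad\text{for all }(p,q)\in\A_\lambda.
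\end{equation}
The set $\A_\lambda$ contains $(g,g^2)$ and all pairs $(u,1-u)/(1+\lambda)$ with $u\in[0,1]$. Therefore
\begin{equation}\label{eq:up}
U_\lambda(y)\le c(y)\log(1/g)\qquad\text{and}\qquad U_\lambda(y)\le E(y)+|y|\log(1+\lambda).
\end{equation}

The next lemma is the form that the attraction takes for individual words: a 2-split lets us increase $\lambda$ by a fixed factor at no cost.

\begin{lemma}\label{le:two}
For normalized $y$ and any $\lambda>0$, the 2-split satisfies $U_\lambda(Q)+U_\lambda(R)\le U_{\rho\lambda}(y)$.
\end{lemma}
\begin{proof}
Let $(p,q)\in\A_{\rho\lambda}$ attain $U_{\rho\lambda}(y)$, with $p\ge q$ and slack $\sigma$. Put $\mu=\lambda/(1+\lambda)$ and
\[
e=\lambda g\max\Big\{\frac{g-p}{1+\lambda g},\ \frac{p-g}{1+\lambda g^2}\Big\},\qquad r=\frac1{1+p+e}.
\]
For the pair $(r,pr)$, the conditions \eqref{eq:A} read
\[
\frac1r\ge\frac{1+p+\lambda}{1+\lambda g}=1+p+\frac{\lambda g(g-p)}{1+\lambda g},\qquad
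\frac1r\ge\frac{1+p+\lambda p}{1+\lambda g^2}=1+p+\frac{\lambda g(p-g)}{1+\lambda g^2}.
\]
Thus $(r,pr)\in\A_\lambda$. Assign $(p^2,q/r)$ to the bits of $Q$ and $(r,pr)$ to those of $R$. The phrases $00,1,01$ receive the products $p^2,q,pq$, and a leftover zero has nonnegative cost in $y$. Hence
\[
\Lambda_{p^2,q/r}(Q)+\Lambda_{r,pr}(R)\le\Lambda_{p,q}(y).
\]
By \eqref{eq:sym}, the lemma follows whenever $(q/r,p^2)\in\A_\lambda$. The slack of this pair is
\[
\tau=1-p^2-q(1+p+e)=(1+p)\sigma-qe.
\]
Since $q/r-g=g^2-p^2-\tau$, membership is equivalent to
\begin{equation}\label{eq:goal}
\tau\ge\max\{\lambda(p^2-g^2),\ \mu(g^2-p^2)\}.
\end{equation}
We verify \eqref{eq:goal} in two cases and treat the remaining case directly.

\emph{Case 1: $p\ge g$.} Here $q\le g^2$, $\sigma\ge\rho\lambda(p-g)$ and $e\le\lambda g(p-g)$. So
\[
\tau\ge\lambda(p-g)\big(\rho(1+p)-g^3\big)\ge\lambda(p-g)(p+g),
\]
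because $1-g-g^3>0.14>(1-\rho)(1+p)$.

\emph{Case 2: $p<g$ and $\rho\lambda<g$.} By \eqref{eq:A2} for $\A_{\rho\lambda}$, we have $\sigma\ge\rho\mu(g-p)$. Since $q\le1/2$ and $\lambda<5/8$,
\[
qe\le\mu(g-p)\,\frac{g(1+\lambda)}{2(1+\lambda g)}\le0.363\,\mu(g-p).
\]
Therefore
\[
\tau\ge\mu(g-p)\big(\rho(1+p)-0.363\big)\ge\mu(g-p)(p+g),
\]
because $1-g-0.363>0.018>(1-\rho)(1+p)$.

\emph{Case 3: $p<g$ and $\rho\lambda\ge g$.} From $\sigma\ge0$ and $\sigma\ge\rho\lambda(q-g^2)$ we get $\sigma\ge g(q-g^2)$, that is, $p+q/g\le2g$. The inequality of arithmetic and geometric means gives $pq\le g^3$. Since $a\ge b$,
\[
p^aq^b=p^{a-b}(pq)^b\le g^{a+2b}.
\]
Thus $U_{\rho\lambda}(y)\ge c(y)\log(1/g)$. Lemma~\ref{le:weight} and \eqref{eq:up} finish the proof.
\end{proof}

Once $\lambda$ has reached 5, the word $F$ can be written verbatim.

\begin{lemma}\label{le:three}
For normalized $y$, the 3-split satisfies $|F|+E(Q)+E(R)\le U_5(y)$.
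\end{lemma}
\begin{proof}
Let $(p,q)\in\A_5$ attain $U_5(y)$, with slack $\sigma$. Assign the probability vectors $(p^3,1-p^3)$ to $Q$, $(\frac12,\frac12)$ to $F$, and $(1,p)/(1+p)$ to $R$. The phrases $000,1,01,001$ receive
\[
p^3,\qquad\frac{1-p^3}2,\qquad\frac{1-p^3}{2(1+p)},\qquad\frac{p(1-p^3)}{2(1+p)}.
\]
By Gibbs' inequality, it suffices that these be at least $p^3,q,pq,p^2q$, respectively. This holds if $2mq\le1-p^3$, where $m=\max\{1,p+p^2\}$. Using $1-p^3=(1-p)(2m-|1-p-p^2|)$ and $q=1-p-\sigma$, the condition becomes
\[
2m\sigma\ge(1-p)\,|1-p-p^2|=(1-p)(p+1/g)\,|p-g|.
\]
By \eqref{eq:A} and \eqref{eq:A2}, the left side is at least $\frac53|p-g|$. On the right, $(1-p)(p+1/g)\le1/g<\frac53$.
\end{proof}

\begin{lemma}\label{le:merge}
For any $\lambda>0$, applying \textsc{Merge} to a pool of total length $n$ increases the sum of $U_\lambda$ by at most $12n/K^2$.
\end{lemma}
\begin{proof}
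Normalization does not change $U_\lambda$. Let $y$ be the concatenation of nonempty normalized words $y_i$ with the same index, and denote their counts by $a,b$ and $a_i,b_i$. Let $(p,q)$ attain $U_\lambda(y)$ and $(p_i,q_i)$ attain $U_\lambda(y_i)$. Put $\alpha=a/(|y|p)$ and $\beta=b/(|y|q)$, with $\beta=0$ if $b=0$. Since $\A_\lambda$ is convex, first-order optimality of $(p,q)$ gives $\alpha p_i+\beta q_i\le1$. Gibbs' inequality then yields
\[
E(y_i)\le U_\lambda(y_i)-a_i\log\alpha-b_i\log\beta.
\]
Sum over $i$ and use $-a\log\alpha-b\log\beta=E(y)-U_\lambda(y)$ to obtain
\begin{equation}\label{eq:mix}
U_\lambda(y)-\sum_iU_\lambda(y_i)\le E(y)-\sum_iE(y_i).
\end{equation}
Let $u_i=b_i/|y_i|$ and $u=\max_iu_i\le1/2$. If $u=0$, the right side of \eqref{eq:mix} vanishes. Otherwise $\sqrt u-\sqrt{u_i}<1/K$, so $u-u_i\le2\sqrt u/K$. Using $E(y)\le\Lambda_{1-u,u}(y)$ and the $\chi^2$ bound on relative entropy, the right side of \eqref{eq:mix} is at most
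\[
\sum_i|y_i|\,\frac{(u-u_i)^2}{u(1-u)\ln2}\le\frac{8|y|}{K^2\ln2}\le\frac{12|y|}{K^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $c_j$ and $E_j$ be the sums of $c$ and $E$ over the pool at the start of stage $j=0,1,\ldots$. By Lemma~\ref{le:weight}, $c_j\le(3/4)^j\cdot3S/2$, and the pool has total length at most $c_j$ throughout stage $j$. So there are $\mathcal{O}(\log S)$ stages, $\sum_jc_j\le6S$, and the work is at most $6(d+1)S$. Each stage performs at most $(d+1)K$ splits, so the headers take $\mathcal{O}((d+1)K\log^2S)$ bits in all.

Put $\lambda_k=5\rho^{d-k}$. By \eqref{eq:up}, the sum of $U_{\lambda_0}$ at the start of stage $j$ is at most $E_j+7.5\rho^dc_j$. By Lemma~\ref{le:two}, the $k$-th round of 2-splits replaces $\lambda_{k-1}$ by $\lambda_k$ without increasing the sum. By Lemma~\ref{le:merge}, each of the $d+1$ merges adds at most $12c_j/K^2$. Since $\lambda_d=5$, Lemma~\ref{le:three} bounds the total length of the words $F$ written in this stage by
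\[
E_j-E_{j+1}+c_j\big(7.5\rho^d+12(d+1)/K^2\big).
\]
Sum over $j$, use $E_0=N\hat H(\xv)$ from \eqref{eq:chain}, and add the type and the headers. This proves the main bound. The remaining claims follow from $\rho^d\le e^{-d/100}$ and $S\le(L-1)N$.
\end{proof}

\noindent\textbf{Complexity analysis.} A split is carried out by an automaton with two or three states. Apart from counting and copying bits, the encoder only computes the indices of $\mathcal{O}(L+(d+1)K\log S)$ words. For binary inputs and fixed small $\epsilon>0$, take $d=\lceil100\ln(90/\epsilon)\rceil$ and $K=\lceil12\sqrt{(d+1)/\epsilon}\,\rceil$. Theorem~\ref{th:main} then gives redundancy at most $\epsilon N+o(N)$ with work $\mathcal{O}(N\log(1/\epsilon))$, that is, $\mathcal{O}(\log(1/\epsilon))$ passes.

To prove a converse, we define a \emph{Golomb network of order $M_0$} to be any injective encoder on $\{0,1\}^N$ of the following form. It starts with the pool $\{\xv\}$ and performs finitely many operations, chosen with full knowledge of $\xv$. Each operation complements a word, replaces two words by their concatenation, or replaces a word by its $M$-split for some $2\le M\le M_0$. The codeword contains the final words of the pool as disjoint substrings, together with arbitrary further bits. For $L=2$, Algorithm~\ref{alg} is a network of order 3.

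\begin{theorem}\label{th:low}
Fix $M_0\ge2$. For Lebesgue-almost every $\theta\in(0,1)$ there is $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. Let $\xv$ be i.i.d.\ with bias $\theta$, and take any Golomb network of order $M_0$ for each $N$. The probability that it has both length at most $(h(\theta)+\epsilon)N$ and work at most
\[
\frac{h(\theta)}{60}\,N\log_{M_0}\frac1\epsilon
\]
tends to zero as $N\to\infty$.
\end{theorem}
\begin{proof}
A \emph{step} specifies whether to complement, a parameter $M\le M_0$, and one output of the $M$-split. There are at most $B=M_0^3$ steps. An \emph{address} $v$ is a finite sequence of steps, and its depth is their number. Through \eqref{eq:Q} and \eqref{eq:R}, it determines a bias $\theta_v$ and a rate $w_v$, the product of the rates of its steps. Fewer than $B^D$ addresses have depth less than $D$.

\emph{Short addresses are not too close to fair.} Use the coordinate $z=\ln(\theta/(1-\theta))$, in which complementation is a change of sign. For \eqref{eq:Q}, we have $dz'/dz=M\omega$. For \eqref{eq:R}, $dz'/d\ln\theta$ is a weighted mean of $J_0$ minus a weighted mean of $J_1$, so it is at most $-1$. Thus $dz'/dz\le-(1-\theta)\le-\omega$. By the chain rule, $z_v$ is a strictly monotone function of $z$ with $|dz_v/dz|\ge w_v$.

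Let $\eta=B^{-2D}$. The set of $z$ with $w_v\ge\eta$ and $|z_v|\le\eta^2$ has measure at most $2\eta$. The union of these sets over addresses of depth less than $D$ has measure at most $2B^{-D}$, which is summable in $D$. Moreover, $|z_v|>\eta^2$ implies $|\theta_v-\frac12|\ge\eta^2/5$. The Borel--Cantelli lemma and Pinsker's inequality therefore show that, for almost every $\theta$ and all large $D$,
\begin{equation}\label{eq:far}
w_v<\eta\quad\text{or}\quad1-h(\theta_v)\ge\eta^4/9\qquad\text{for every $v$ of depth less than $D$.}
\end{equation}
Fix such a $\theta$ and set $D=\lfloor\frac19\log_B(1/\epsilon)\rfloor$. For small $\epsilon$, \eqref{eq:far} holds and
\begin{equation}\label{eq:D}
B^{-D}\le\frac{h(\theta)}4,\qquad\frac{h(\theta)\eta^4}{36}\ge4\epsilon,\qquad\frac D2>\frac1{60}\log_{M_0}\frac1\epsilon.
\end{equation}

\emph{Tracking the input through the network.} Associate a word $x_v$ with each address, starting with $\xv$ at the empty address. To apply a step, complement if required, and keep the part after the first one, up to and including the last one. Then split this part and take the specified output. By induction, $x_v$ is a prefix of an infinite i.i.d.\ sequence of bias $\theta_v$. The law of large numbers gives
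\begin{equation}\label{eq:lln}
|x_v|=w_vN+o(N),\qquad E(x_v)=w_vh(\theta_v)N+o(N)
\end{equation}
for all $v$ of depth at most $D$, on an event whose probability tends to one. We work on this event.

Every one ends a phrase, so the part that we keep is parsed in the same way wherever it occurs. Thus, when the network splits a word that contains $x_v$ or its complement, the outputs contain the corresponding children of $x_v$. Following these occurrences from the root gives a tree of addresses, which we truncate at depth $D$. The work is at least the sum of $|x_v|$ over internal nodes. The leaves of depth less than $D$ occur, up to complementation, as disjoint substrings of the codeword. By \eqref{eq:cons}, the sum of $w_vh(\theta_v)$ over all leaves is $h(\theta)$.

\emph{Either the work or the length is large.} Suppose that the leaves of depth $D$ carry at least half of this sum. Then at each smaller depth the internal nodes have $\sum w_v\ge\sum w_vh(\theta_v)\ge h(\theta)/2$. The work is at least $Dh(\theta)N/2-o(N)$, which exceeds the stated bound for large $N$ by \eqref{eq:D}.

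Otherwise the leaves of depth less than $D$ have total rate at least $h(\theta)/2$. Those with $w_v<\eta$ account for at most $B^D\eta\le h(\theta)/4$. By \eqref{eq:far}--\eqref{eq:lln}, the sum of $|x_v|-E(x_v)$ over the leaves of depth less than $D$ is at least $3\epsilon N$ for large $N$. Describe each of these boundedly many substrings by its position, its counts, and its rank among the at most $2^{E(x_v)}$ words with those counts. Keep the rest of the codeword unchanged. If the codeword has length at most $(h(\theta)+\epsilon)N$, this describes it, and hence $\xv$, in at most $(h(\theta)-2\epsilon)N+\mathcal{O}(\log N)$ bits. For large $N$, at most $2^{(h(\theta)-\epsilon)N}$ inputs have such a description. Their probability tends to zero by the asymptotic equipartition property.
\end{proof}

\section{Numerical Results}
Table~\ref{tab} evaluates the recursion \eqref{eq:tree} for complete trees. Its entries are limiting rates computed from that formula, not simulations. The convergence is not monotone, and fair bits are expanded on their way to the attractor.

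\begin{table}[ht]
\centering
\begin{tabular}{c|cccc|cc}
$\theta$&$d=1$&$d=2$&$d=3$&$d=4$&$d\to\infty$&$h(\theta)$\\\hline
$0.5$&1.167&1.014&1.085&1.021&1.042&1.000\\
$g$&1.000&1.000&1.000&1.000&1.000&0.959\\
$0.9$&0.626&0.504&0.486&0.500&0.489&0.469
\end{tabular}
\caption{Bits per input bit after $d$ rounds of 2-splits.}\label{tab}
\end{table}

The source $\theta=g$ shows why choosing the best parameter at each step does not suffice. No single Golomb code shortens it, since the parameters 1 and 2 are both optimal there \cite{gvv} and have rate 1. A 3-split yields $Q$, $F$ and $R$ with rates $1/2$, $g^2$ and $g^2/2$, which raises the total to $1.073$. One 2-split of $\bar Q$ then lowers the total to $0.974$.

\section{Conclusion}
We studied Golomb RL coding applied to its own output. On runs of the more frequent bit, the parameter 2 drives every Bernoulli source to the golden-ratio bias, where the parameter 3 releases fair bits. Together they compress every sequence over an alphabet of size $o(N)$ to within $o(N)$ bits of its empirical entropy. For almost every Bernoulli source, the number of passes has the optimal order among Golomb networks with bounded parameters. The constants in our bounds are large, and we make no claim about performance at practical lengths. We do not know whether a Golomb network needs total redundancy polynomial in $N$.

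\begin{thebibliography}{9}
\bibitem{wls} L. Woldemariam, H. Liu, and A. Scaglione, ``Low-complexity vector source coding for discrete long sequences with unknown distributions,'' arXiv:2309.05633, 2023.
\bibitem{golomb} S. W. Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 3, pp. 399--401, 1966.
\bibitem{gvv} R. G. Gallager and D. C. Van Voorhis, ``Optimal source codes for geometrically distributed integer alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, pp. 228--230, 1975.
\bibitem{bcsv} F. Bassino, J. Cl\'ement, G. Seroussi, and A. Viola, ``Optimal prefix codes for pairs of geometrically-distributed random variables,'' arXiv:1102.2413, 2011.
\bibitem{kk} A. B. Kiely and M. Klimesh, ``A new entropy coding technique for data compression,'' \emph{IPN Progress Report} 42-146, Jet Propulsion Laboratory, 2001.
\bibitem{peres} Y. Peres, ``Iterating von Neumann's procedure for extracting random bits,'' \emph{Ann. Statist.}, vol. 20, no. 1, pp. 590--597, 1992.
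\bibitem{garivier} A. Garivier, ``The exhaustive Peres transform: Extraction and universal coding,'' arXiv:2610.26396, 2026.
\bibitem{cover} T. M. Cover, ``Enumerative source encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 1, pp. 73--77, 1973.
\bibitem{elias} P. Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, pp. 194--203, 1975.
\end{thebibliography}
\end{document}
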